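# Radial Basis Function Networks Beyond Bounded Variation: Minimax Rates in Function Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Krzyżak and Linder showed that radial basis function networks with $l_1$-bounded weights and a kernel of bounded variation learn every regression function in their closure with squared error $O((\log n/n)^{1/2})$, provided that the response is bounded. We determine how far both the assumption on the kernel and the rate can be improved in fixed dimension $d$. For every $\Phi$ with $\Phi(u)/u^2$ nondecreasing, we find the minimax risk for the worst kernel of $\Phi$-variation at most one, up to a factor depending only on $d$. For $p$-variation with $p\ge2$ its order is $n^{-1}(n\log n)^{pd/(2pd+2)}$, while $(\log n/n)^{1/2}$ is the exact order for an explicit exponentially small $\Phi$. For $d\ge2$, every kernel of bounded variation with a jump away from the origin has minimax risk of order $n^{-1}(n\log n)^{d/(2d+1)}$, logarithm included. Finally, the $O(k\log n/n)$ estimation bound for $k$ nodes holds for all kernels in one of these classes if and only if $\Phi$ is bounded below near zero by a multiple of a power.**

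***Index Terms*— Convergence rates, generalized variation, minimax lower bounds, radial basis functions, regression estimation.**

## I. Introduction

Risk bounds for one-hidden-layer networks require some regularity of the activation function. Barron [2] assumed a Lipschitz sigmoid, and Niyogi and Girosi [3] worked with Gaussian radial basis function (RBF) networks. Krzyżak and Linder [1] required only that the kernel have bounded variation, and they left the centers and receptive field matrices free. They obtained an $O(k\log n/n)$ estimation error for $k$ nodes and the rate $(\log n/n)^{1/2}$ for squared loss, and they asked for lower bounds.

Later work has approached such questions through the entropy of convex hulls. The general bounds of Makovoz [4] and Carl *et al.* [5] improve on the exponent $1/2$ by an amount depending on the covering numbers of a single unit. These involve the number of its parameters, which is of order $d^2$ for an RBF unit. Very large subsets of Hilbert space are treated in [5] and, in a critical case, by Gao [6].

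For perceptrons, Siegel and Xu [7] found the exact order of the entropy. By Yang and Barron [8], this gives the minimax rate $n^{-(d+1)/(2d+1)}$ for uniform inputs. The lower bounds of [7] also cover sigmoids of bounded variation. Further minimax bounds for ridge networks are due to Klusowski and Barron [9] and Parhi and Nowak [10]. For regular radial kernels, approximation rates and function spaces are studied by Mhaskar [11] and Shao *et al.* [12]. We know of no published bounds that match up to constants for the networks of [1] with discontinuous kernels, or for activations restricted only through a generalized variation.

In this paper the roughness of a kernel is measured by its $\Phi$-variation in the sense of Wiener and Young (see [13]). When $\Phi(u)/u^2$ is nondecreasing, we give one formula for the worst-case minimax risk. It is accurate up to a factor depending only on $d$, at every sample size. We obtain three thresholds.

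- For $d\ge2$, the worst-case rate for bounded variation remains valid for bounded $p$-variation exactly when $p\le2$. It is slower than the perceptron rate by the factor $(\log n)^{d/(2d+1)}$.
- The estimation bounds of [1] hold for every finite $p$. The squared loss bound fails for some kernel whenever $\Phi$ is not bounded below by a multiple of a power.
- The convergence rate of [1] is achievable much further out, and is exact when $\log(1/\Phi(u))$ has order $u^{-2}/\log(1/u)$.

Our upper bound uses matchings with low crossing number [14], as in the discrepancy bounds of Matoušek *et al.* [15]. This replaces the number of parameters by $d$. We combine it with the offset symmetrization of Liang *et al.* [16].

The lower bounds build on the nearly orthogonal ridge functions of [4], [7], the sparse combinations of [9], and the accumulation over orthogonal levels in [6]. Orthogonal systems alone do not give the logarithm for $p$-variation. The main new ingredients are a packing lemma for redundant systems and a kernel whose units form such a system at every scale.

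Section II sets up the problem. Section III states the minimax bounds (Theorems 1 and 2), and Section IV proves them. Section V returns to complexity regularization (Theorem 3).

## II. Problem Formulation

Let $(X,Y)$ take values in $R^d\times[-1,1]$, let $\mu$ be the law of $X$, and put $f^*(x)=\mathbf E(Y\mid X=x)$. For the squared loss $J(f)=\mathbf E(f(X)-Y)^2$ we have $J(f)-J(f^*)=\|f-f^*\|^2$, with the norm of $L^2(\mu)$. An estimate $f_n$ is computed from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Given a bounded measurable kernel $K:[0,\infty)\to R$, let $\mathcal F_k(K)$ consist of the networks
$$f(x)=w_0+\sum_{i=1}^k w_iK\big([x-z_i]^tA_i[x-z_i]\big),\qquad \sum_{i=0}^k|w_i|\le1,$$
where $z_i\in R^d$ and the $A_i$ are nonnegative definite. This is the class of [1] with the weight bound scaled to one. Put $\mathcal F(K)=\bigcup_k\mathcal F_k(K)$. Its closure $\bar{\mathcal F}(K)$ in $L^2(\mu)$ is convex and symmetric. The minimax risk is
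$$R_n(K)=\inf_{f_n}\ \sup\ \mathbf E\|f_n-f^*\|^2,$$
where the supremum is over all laws with $f^*\in\bar{\mathcal F}(K)$. We write $R_n^0(K)$ when the supremum is restricted to $X$ uniform on $Q=[0,1]^d$ and $Y\in\{-1,1\}$. Thus $R^0_n\le R_n$.

The *$\Phi$-variation* of $K$ is
$$V_\Phi(K)=\sup_{0\le t_0<\dots<t_r}\ \sum_{i=1}^r\Phi\big(|K(t_i)-K(t_{i-1})|\big).$$
Let $\mathcal K_\Phi$ be the set of kernels with $|K|\le1$ and $V_\Phi(K)\le1$. We write $\mathcal K_p$ when $\Phi(u)=u^p$. The normalization is harmless, because $\mathcal F(K/s)\subset\mathcal F(K)\subset s\mathcal F(K/s)$ for $s\ge1$, and hence $R_n(K)\le s^2R_n(K/s)$.

Call $\Phi$ *admissible* if $\Phi(0)=0$, $\Phi(1)=1$, and $\Phi(u)/u^2$ is positive and nondecreasing for $u>0$. Increments of kernels in $\mathcal K_\Phi$ are then at most one, so only the values of $\Phi$ on $[0,1]$ matter. Define
$$N_j=1/\Phi(2^{-j}),\qquad j\ge0.$$
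This bounds the number of oscillations of size $2^{-j}$. We have $N_0=1$ and $N_{j+1}\ge4N_j$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line. The symbol $\asymp$ denotes equality of order as $n\to\infty$, with all other parameters fixed. Minimizers are understood to be selected measurably.

## III. Minimax Bounds Through Generalized Variation

Put
$$r_n(\Phi)=\sum_{j=1}^\infty\min\left\{\frac{N_j^d}{n},\ \ 2^{-j}\sqrt{\frac{\log N_j}{n}},\ \ 4^{-j}\right\}.\tag{1}$$
The summands resemble the minimax risks of $l_1$ balls (compare [17]). The $j$th one corresponds to the convex hull of polynomially many vectors of length $2^{-j}$ in dimension $N_j^d$.

*Theorem 1:* Let $d\ge1$ and let $\Phi$ be admissible.

(a) For every $K\in\mathcal K_\Phi$ and $n\ge1$ we have $R_n(K)\le Cr_n(\Phi)$. The bound is achieved by an estimate with values in $\mathcal F_{n+1}(K)$.

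(b) There is a continuous kernel $K_\Phi\in\mathcal K_\Phi$ such that $R_n^0(K_\Phi)\ge c\,r_n(\Phi)$ for all $n\ge1$.

The proof applies equally to ridge networks with units $\sigma(\theta\cdot x+b)$, where the $\Phi$-variation of $\sigma$ is taken over $R$. Part (a) uses only that the argument of a unit is a polynomial of degree at most two, and part (b) uses only ridge units.

To evaluate (1), denote its $j$th term by $\tau_j$ and write
$$U_j=N_j^d/n,\qquad W_j=2^{-j}\sqrt{\log N_j/n}.$$
For $j\ge1$ the ratios $U_j/W_j$ and $W_j/4^{-j}$ increase to infinity, and the first is at least the second. Let $j_1\le j_2$ be the first positive indices at which they are at least one. Then
$$\tau_j=\begin{cases}U_j,&j<j_1,\\ W_j,&j_1\le j<j_2,\\ 4^{-j},&j\ge j_2.\end{cases}$$
Since $\tau_1\ge1/(4n)=U_0/4$, it follows that
$$c\,r_n(\Phi)\le U_{j_1-1}+\sum_{j_1\le j<j_2}W_j+4^{-j_2}\le Cr_n(\Phi).\tag{2}$$
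Also, $U_{j_1}\ge W_{j_1}$ and $4^j\le N_j$ imply
$$n\le N_{j_1}^{2d+1}.\tag{3}$$

We work out three cases.

- For $\Phi(u)=u^p$ we have $N_j=2^{jp}$ and $N_{j_1}^{d+1/p}\asymp\sqrt{n\log n}$, and (2) has order $N_{j_1}^d/n$.
- If $\log N_j\asymp2^{j\gamma}$, then $W_j\asymp2^{j(\gamma/2-1)}/\sqrt n$, $2^{j_1\gamma}\asymp\log n$, and $2^{j_2(2+\gamma)}\asymp n$.
- If $\log N_j\asymp4^j/j$, then $W_j\asymp(jn)^{-1/2}$, $j_1=O(\log\log n)$, and $j_2\asymp\log n$.

In the last two cases $U_{j_1-1}\le W_{j_1-1}\asymp W_{j_1}$ for large $n$. Summation gives the following.

*Corollary 1:* For $d\ge1$, the order of $\sup_{K\in\mathcal K_\Phi}R_n(K)$ is as in the table.

| $\Phi(u)$ for $0<u\le1$ | Minimax risk |
|---|---|
| $u^p$, $p\ge2$ | $n^{-1}(n\log n)^{pd/(2pd+2)}$ |
| $u^2\exp(1-u^{-\gamma})$, $0<\gamma<2$ | $n^{-1/2}(\log n)^{1/2-1/\gamma}$ |
| $u^2\exp\big(1-u^{-2}/\log(e/u)\big)$ | $(\log n/n)^{1/2}$ |
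| $u^2\exp(1-u^{-2})$ | $n^{-1/2}\log n$ |
| $u^2\exp(1-u^{-\gamma})$, $\gamma>2$ | $n^{-2/(2+\gamma)}$ |

The third row is the rate of [1]. The three regimes in $\gamma$ parallel those found in [5], [6] for abstract convex hulls. Here they are realized by the units of a single kernel.

### A. Kernels with a Jump

For $1\le p\le2$ we have $\mathcal K_p\subset\mathcal K_2$, so Theorem 1(a) applies to the kernels of [1]. For $d\ge2$, one jump is enough to make the resulting bound exact.

*Theorem 2:* Let $d\ge2$. Suppose that $K$ has finite $p$-variation for some $1\le p\le2$, and that $K(t_0+)\ne K(t_0-)$ for some $t_0>0$. Then
$$R_n^0(K)\asymp R_n(K)\asymp n^{-\frac{d+1}{2d+1}}(\log n)^{\frac d{2d+1}}.$$

The window kernel $1_{[0,1]}$ belongs to every $\mathcal K_p$, which gives the next statement.

*Corollary 2:* For $d\ge2$ and $1\le p<\infty$, with $\bar p=\max\{p,2\}$,
$$\sup_{K\in\mathcal K_p}R_n(K)\asymp n^{-1}(n\log n)^{\bar pd/(2\bar pd+2)}.$$

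## IV. Proofs

We abbreviate $r_n=r_n(\Phi)$. The quoted Lemmas 7–9 are stated in Appendix A.

### A. The Upper Bound

Let $K\in\mathcal K_\Phi$, and let $\varphi(t)$ be the $\Phi$-variation of $K$ on $[0,t]$. Then $\varphi$ is nondecreasing with values in $[0,1]$, and
$$\Phi(|K(s)-K(t)|)\le|\varphi(s)-\varphi(t)|.\tag{4}$$
The level sets of $\lfloor N_j\varphi\rfloor$ form at most $N_j+1$ intervals, possibly degenerate. On each of them replace $K$ by one of its values there. By (4), this gives a step function $K_j$ with at most $N_j$ breakpoints such that
$$|K_j|\le1,\qquad|K-K_j|\le2^{-j}.$$

Put $\ell=j_2-1$ and $\mathcal G=\mathcal F(K_\ell)$. Let $\hat g$ minimize the empirical squared error over $\mathcal G$. The restrictions of $\mathcal G$ to the sample form a polytope in $R^n$. Hence $\hat g$ exists, and by Carathéodory's theorem it may be taken with $n+1$ nodes. Our estimate $f_n$ is the network with the same parameters and kernel $K$, so that $|f_n-\hat g|\le2^{-\ell}$.

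For points $x_1,\dots,x_n$, write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$. We use the same notation for vectors in $R^n$.

*Lemma 1:* For any $x_1,\dots,x_n\in R^d$ and $m\ge1$ there is a map $\pi$ of $\{1,\dots,n\}$ into itself, with at most $m$ values, such that the following holds. For every polynomial $q$ of degree at most two, the set $\{q>0\}$ separates $x_i$ from $x_{\pi(i)}$ for at most $Cnm^{-1/d}$ indices $i$.

*Proof:* Start with $S_0=\{1,\dots,n\}$. While $|S_l|>m$, match $S_l$ by Lemma 7 and send one member of each pair to the other. Let $S_{l+1}$ be the set of remaining indices, and let $\pi$ be the composition of these maps.

An element of $S_l$ has at most $2^l$ preimages. At each step performed, $m<|S_l|=\lceil n/2^l\rceil\le2n/2^l$. An index separated from its final image passes through a separated pair at some step. The number of such indices is therefore at most
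$$\sum_{l:\,2^l\le2n/m}2^l\,C(2n/2^l)^{1-1/d}\le Cnm^{-1/d}.\qquad\square$$

*Lemma 2:* Fix $x_1,\dots,x_n$. If $Z_1,\dots,Z_n$ are independent and centered with $|Z_i|\le16$, then
$$\mathbf E\sup_{h\in\mathcal G-\mathcal G}\big(\langle Z,h\rangle_n-\|h\|_n^2\big)\le Cr_n.$$

*Proof:* Apply Lemma 1 with $m=N_{j_1-1}^d$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on the fibers of $\pi$. Its rank is at most $m$.

Let $q(x)=[x-z]^tA[x-z]$ be the argument of a unit. On the sample, each set $\{\varphi\circ q>s\}$ agrees with a set $\{q>t\}$. Integrating over $s\in[0,1]$ and using (4), we get
$$\frac1n\sum_i\Phi\big(|K(q(x_i))-K(q(x_{\pi(i)}))|\big)\le Cm^{-1/d}=C\Phi(\epsilon),$$
where $\epsilon=2^{-(j_1-1)}$. Admissibility gives $u^2\le\epsilon^2(1+\Phi(u)/\Phi(\epsilon))$ for all $u\ge0$. Hence
$$\|(I-\Pi)(K\circ q)\|_n\le C2^{-j_1}.\tag{5}$$

Put $\ell_0=\min\{j_1,\ell\}$ and decompose
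$$(I-\Pi)(K_\ell\circ q)=(I-\Pi)(K_{\ell_0}\circ q)+\sum_{j=\ell_0+1}^{\ell}(I-\Pi)\big((K_j-K_{j-1})\circ q\big).$$
The term of index $j$, for $\ell_0\le j\le\ell$, has norm at most $C2^{-j}$. For $j=\ell_0$ this follows from (5).

That term is determined by the signs of the numbers $q(x_i)-t$, where $t$ runs over the relevant breakpoints. These are at most $2nN_j$ affine functions of the $D=(d+1)(d+2)/2$ coefficients of $q$. So the term takes at most $(4nN_j+1)^D$ values as $q$ varies. The maximal inequality for finitely many sub-Gaussian variables yields
$$\mathbf E\max_q|\langle Z,(I-\Pi)(K_\ell\circ q)\rangle_n|\le C\sum_{j=\ell_0}^{\ell}2^{-j}\sqrt{\frac{\log(2nN_j)}n}.\tag{6}$$

If $j_1<j_2$, the right side is at most $Cr_n$ by (3) and (2). If $j_1=j_2$, the only index is $j=j_1-1$. Then $\log(2n)/n\le2/\sqrt n\le4^{-j}+U_j$, so the summand is at most
$$4^{-j}+\frac{\log(2nN_j)}n\le2(4^{-j}+U_j)\le Cr_n.$$

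Finally, $I-\Pi$ annihilates constants. Thus for $h\in\mathcal G-\mathcal G$,
$$\langle Z,h\rangle_n-\|h\|_n^2\le\tfrac14\|\Pi Z\|_n^2+2\max_q|\langle Z,(I-\Pi)(K_\ell\circ q)\rangle_n|.$$
Since $\mathbf E\|\Pi Z\|_n^2\le256\,m/n=256\,U_{j_1-1}$, the lemma follows from (6) and (2). □

*Proof of Theorem 1(a):* Fix $g_0\in\mathcal G$ with $\|g_0-f^*\|\le2\cdot2^{-\ell}$. Put $\hat h=\hat g-g_0$ and $e_i=Y_i-f^*(X_i)$. The definition of $\hat g$ gives
$$\|\hat g-f^*\|_n^2\le\|g_0-f^*\|_n^2+2\langle e,\hat h\rangle_n.$$
Consequently $\|\hat h\|_n^2\le4\|g_0-f^*\|_n^2+4\langle e,\hat h\rangle_n$, that is,
$$\|\hat h\|_n^2\le8\|g_0-f^*\|_n^2+\langle8e,\hat h\rangle_n-\|\hat h\|_n^2.$$
Lemma 2, applied conditionally on the $X_i$, shows that $\mathbf E\|\hat h\|_n^2\le C(4^{-\ell}+r_n)$.

To pass to the norm of $L^2(\mu)$, let $X_i'$ be an independent copy of the input sample and write
$$h^2(X_i')-3h^2(X_i)=2\big[h^2(X_i')-h^2(X_i)\big]-\big[h^2(X_i')+h^2(X_i)\big].$$
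Exchange $X_i$ and $X_i'$ according to independent random signs $\varepsilon_i$. With suprema over $\mathcal G-\mathcal G$, we obtain
$$\begin{aligned}\mathbf E\sup_h\big(\|h\|^2-3\|h\|_n^2\big)&\le2\,\mathbf E\sup_h\big(\langle\varepsilon,2h^2\rangle_n-\|h\|_n^2\big)\\&\le2\,\mathbf E\sup_h\big(\langle8\varepsilon,h\rangle_n-\|h\|_n^2\big)\le Cr_n.\end{aligned}$$
The second step uses Lemma 8 and $|h|\le2$, and the third uses Lemma 2.

Thus $\mathbf E\|\hat h\|^2\le C(4^{-\ell}+r_n)$. Since $\|f_n-f^*\|\le\|\hat h\|+3\cdot2^{-\ell}$ and $4^{-\ell}\le4r_n$, the proof is complete. □

### B. Packing with Redundant Systems

In the rest of this section, norms and inner products are those of $L^2(Q)$.

*Definition 1:* Let $T\ge32$ and $m\ge32T$. A random function $\xi$ is *$(m,T)$-spread* if $\|\xi\|=1$, its law is symmetric, and every possible value $y$ of $\xi$ satisfies
$$\mathbf E\langle y,\xi\rangle^2\le\frac1m,\qquad\mathbf E\Big[\langle y,\xi\rangle^2\,1_{\{|\langle y,\xi\rangle|>1/T\}}\Big]\le\frac{e^{-T}}m.\tag{7}$$

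A randomly signed member of an orthonormal system of size $m$ satisfies the first condition. The second requires that large inner products contribute little. It gains a factor $T$ in the logarithm of the packing number.

*Lemma 3:* Let $\xi$ be $(m,T)$-spread, and let $k$ be an integer with $1\le k\le m/(32T)$. There are at least $e^{kT/16}$ functions, each a sum of $k$ values of $\xi$, whose pairwise squared distances lie in $[k/2,6k]$.

*Proof:* Use symmetry, (7), and $\cosh u\le1+u^2e^{|u|}/2$. For every value $y$ of $\xi$ they give
$$\mathbf Ee^{T\langle y,\xi\rangle}\le1+\frac{T^2}2\cdot\frac{e+1}m\le e^{2T^2/m}.$$
Let $S$ be the sum of $k$ independent copies of $\xi$, and put $M(s)=\mathbf Ee^{T\langle s,\xi\rangle}$. By Fubini's theorem,
$$\mathbf EM(S)\le e^{2kT^2/m}\le e^{T/16}.$$
The cross terms in $\|S\|^2$ are centered and uncorrelated, so $\mathbf E(\|S\|^2-k)^2\le2k^2/m$.

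Call a value $s$ of $S$ good if $k/2\le\|s\|^2\le3k/2$ and $M(s)\le e^{T/8}$. The probability that $S$ is not good is at most $8/m+e^{-T/16}\le1/2$. For good $s$,
$$\mathbf P\{\langle s,S\rangle\ge k/4\}\le e^{-kT/4}M(s)^k\le e^{-kT/8}.$$
We can therefore select, one after another, at least $e^{kT/8}/2\ge e^{kT/16}$ good values with pairwise inner products below $k/4$. Their distances are as claimed. □

*Lemma 4:* Let $\xi_1,\dots,\xi_r$ take values in mutually orthogonal closed subspaces. Let $\xi_i$ be $(m_i,T_i)$-spread and let $a_i>0$. Suppose that for all choices of values $y_i$ of $\xi_i$, the function $\sum_ia_iy_i$ belongs to $\bar{\mathcal F}(K)$ and is bounded by $1/2$. Then, with an absolute constant $c>0$,
$$R_n^0(K)\ge c\sum_{i=1}^r\min\left\{\frac{m_i}n,\ a_i\sqrt{\frac{T_i}n},\ a_i^2\right\}.$$

*Proof:* Let $k_i$ be an integer in $[1,m_i/(32T_i)]$ nearest to $a_i\sqrt{n/T_i}$, and put
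$$\delta_i^2=\min\{a_i^2/k_i,\ k_iT_i/(512n)\}.$$
According as $a_i\sqrt{n/T_i}$ lies below, in, or above that interval, $\delta_i^2$ is at least a constant times $a_i^2$, $a_i\sqrt{T_i/n}$, or $m_i/n$.

Multiply the functions of Lemma 3 by $\delta_i/\sqrt{k_i}\le a_i/k_i$. This gives a finite set $D_i$ in the convex hull of the values of $a_i\xi_i$. Its squared distances lie in $[\delta_i^2/2,6\delta_i^2]$, and $6\delta_i^2\le3\log|D_i|/(16n)$.

Draw $f^{(i)}$ uniformly from $D_i$, independently for each $i$, and put $f^*=\sum_if^{(i)}$. By convexity, $f^*\in\bar{\mathcal F}(K)$ and $|f^*|\le1/2$. If $\Pi_i$ projects onto the $i$th subspace, then any estimate satisfies
$$\|f_n-f^*\|^2\ge\sum_i\|\Pi_if_n-f^{(i)}\|^2.$$
Condition on all components except the $i$th. By Lemma 9, the point of $D_i$ nearest to $\Pi_if_n$ differs from $f^{(i)}$ with probability at least $1/4$. In that event the $i$th summand is at least $\delta_i^2/8$. The average risk is thus at least $\sum_i\delta_i^2/32$. □

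### C. The Extremal Kernel

For $L$ a power of two, let $O_L$ be the set of the $L$ odd integers in $(2L,4L)$. The Rudin–Shapiro construction [18] gives signs $s_l$ with $|\sum_{l\in O_L}s_le^{ilt}|\le\sqrt{2L}$ for all $t$. Put
$$g_L(t)=L^{-1/2}\sum_{l\in O_L}s_l\cos(2\pi L^3lt).$$
Then $|g_L|\le\sqrt2$, and $|g_L'|\le36L^4$ by Bernstein's inequality. A shift by $1/(2L^3)$ changes the sign of $g_L$. Different values of $L$ give disjoint sets of frequencies.

Let $L_j$ be the largest power of two with $L_j^4\le N_j$, so that $N_j<16L_j^4$. Define
$$\sigma=\frac1{300}\sum_{j\ge1}2^{-j}g_{L_j}=\sum_L\beta_Lg_L,\qquad K_\Phi(t)=\sigma\big(\min\{\sqrt t,2\}\big).$$
Here $\beta_{L_j}\ge2^{-j}/300$ and $\sum_L\beta_L=1/300$. The kernel is continuous and bounded by one.

To check its variation, take distinct $s,t\in[0,2]$. Put $\delta=|s-t|/2$, and let $k$ be the least positive integer with $N_k\delta\ge1$. For $1\le j<k$ we have $N_j\delta\le4^{j-k+1}$. Hence
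$$300\,|\sigma(s)-\sigma(t)|\le\sum_{j<k}2^{-j}\cdot72\cdot4^{j-k+1}+\sum_{j\ge k}2^{-j}\cdot2\sqrt2\le294\cdot2^{-k}.$$
Thus $\Phi(|\sigma(s)-\sigma(t)|)\le1/N_k\le|s-t|/2$, and so $K_\Phi\in\mathcal K_\Phi$.

Let $\theta\ne0$ have nonnegative coordinates with sum at most one, and let $b\in[0,1]$. On $Q$, the function $\sigma(\theta\cdot x+b)$ is the unit with $A=\theta\theta^t$ and $z=-b\theta/|\theta|^2$. Averaging over $b$ against a Riesz product isolates chosen levels of $\sigma$ and shifts them independently.

*Lemma 5:* Let $\Lambda$ be a finite set of powers of two, all at least $4$, such that $L'\ge L^3$ whenever $L<L'$ are in $\Lambda$. For $\theta$ as above and any real numbers $b_L$, the function
$$\frac13\sum_{L\in\Lambda}\beta_L\,g_L(\theta\cdot x+b_L)$$
belongs to $\bar{\mathcal F}(K_\Phi)$ and is bounded by $1/2$.

*Proof:* The bound follows from $\sum_L\beta_L=1/300$. Let $F_N\ge0$ be the Fejér kernel of period one, with Fourier coefficients $(1-|l|/N)_+$. Put
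$$\nu_L(t)=\tfrac13\big(2F_{8L}(t)+F_{4L}(t+\tfrac12)\big),\qquad\nu(t)=\prod_{L\in\Lambda}\nu_L\big(L^3(t-b_L)\big).$$
The coefficients of $\nu_L$ equal $1$ at $l=0$, equal $1/3$ on $\pm O_L$, and vanish for $|l|\ge8L$.

Consider a frequency $\omega=\sum_LL^3l_L$ in the expansion of $\nu$, where $|l_L|<8L$ and not all $l_L$ vanish. Let $L_-$ and $L_+$ be the least and greatest $L$ with $l_L\ne0$. The first nonzero term has modulus below $8L_-^4$. All later terms are divisible by $L_-^9$, a power of two exceeding $8L_-^4$. Hence $\omega\ne0$, and the largest power of two dividing $\omega$ lies in $[L_-^3,8L_-^4)$. In particular, $\nu$ is a probability density on $[0,1]$.

Suppose that $|\omega|=M^3l$ with $M$ a power of two and $l\in O_M$. Then $L_-\le M<2L_-^{4/3}$, so $|\omega|<64L_-^{16/3}$. If $L_+>L_-$, we would have
$$|\omega|\ge L_+^3-9L_+^{4/3}\ge L_-^9/2>64L_-^{16/3}.$$
So $\omega$ has a single nonzero term. Then $2M^4<|\omega|<8L_-^4$ forces $M=L_-$.

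The only terms of $\nu$ that meet the spectrum of $\sigma$ are thus those with one nonzero index $l_L\in\pm O_L$. Therefore
$$\int_0^1\sigma(\theta\cdot x+t)\nu(t)\,dt=\frac13\sum_{L\in\Lambda}\beta_Lg_L(\theta\cdot x+b_L).$$
On $Q$ the left side is a uniform limit of convex combinations of units. □

*Lemma 6:* There is a power of two $L_*\ge16$, depending only on $d$, such that the following holds for all powers of two $L\ge L_*$. Let $T=(\log L)/4$. Let $b$ and $\theta$ be independent and uniform on $[0,1]$ and $[1/(2d),1/d]^d$, respectively.

(a) The function $\sqrt2\,g_L(x_1+b)$, where $x_1$ is the first coordinate, is $(L^{3/4},T)$-spread.

(b) The function $G(x)=g_L(\theta\cdot x+b)$ satisfies $\|G\|\ge1/2$, and $G/\|G\|$ is $(m,T)$-spread with $m=L^{4d}/(4d^d)$.

*Proof:* Symmetry follows by shifting $b$. The requirements $T\ge32$ and $m\ge32T$ hold for large $L$.

In (a), the inner product of the functions with offsets $b$ and $b'$ is $L^{-1}\sum_l\cos(2\pi L^3l(b-b'))$. It equals one when $b=b'$, and its mean square is $1/(2L)$. This gives both parts of (7).

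For (b), put $H=L^3$ and $\hat y(\zeta)=\int_Qy(x)e^{2\pi i\zeta\cdot x}dx$. For real $y\in L^2(Q)$, the mean of $\langle y,G\rangle^2$ over $b$ is $(2L)^{-1}\sum_l|\hat y(Hl\theta)|^2$. Since $Hl\ge2L^4$, a change of variables gives, for measurable $E\subset R^d$,
$$\mathbf E\big[\langle y,G\rangle^21_{\{\theta\in E\}}\big]\le d^dL^{-4d}\max_{l\in O_L}\int_{HlE}|\hat y|^2.\tag{8}$$

*Norms and the first condition.* Fix a value $G'$ of $G$, with parameters $\theta',b'$. Put $\delta=1/(32dL)$, and call $(l,l')\in O_L^2$ resonant if $|l\theta-l'\theta'|_\infty\le\delta$. Expand the products of cosines and use $|\hat1(\zeta)|\le1/|\zeta|_\infty$ on all sum frequencies and all nonresonant difference frequencies. This gives
$$\langle G,G'\rangle=\frac1{2L}\sum_{\text{resonant}}s_ls_{l'}\int_Q\cos\Big(2\pi H\big[(l\theta-l'\theta')\cdot x+lb-l'b'\big]\Big)dx+\rho,\tag{9}$$
where $|\rho|\le L/(H\delta)=32d/L$.

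When the parameters of $G$ and $G'$ agree, the resonant pairs are exactly those with $l=l'$. Hence $\|G\|^2\ge1/2-32d/L\ge1/4$. The first part of (7) now follows from (8) with $E=R^d$ and Plancherel's theorem.

*Location of large inner products.* A resonant pair satisfies
$$|\theta-(l'/l)\theta'|_\infty\le\frac\delta{2L},\qquad\left|\frac{\theta_1}{\theta_1'}-\frac{l'}l\right|\le\frac1{32L^2}.$$
Distinct fractions with denominators below $4L$ differ by more than $1/(16L^2)$. So all resonant pairs have the same ratio $l'/l=u/v$, in lowest terms, and there are at most $4L/\max\{u,v\}$ of them.

Suppose that the normalized inner product exceeds $1/T$ in modulus. Then $|\langle G,G'\rangle|>1/\log L$. For large $L$, (9) shows that a resonant pair exists and that $\max\{u,v\}\le4\log L$. Hence $\theta$ lies in one of at most $16\log^2L$ cubes $E$ of side $\delta/L$, which depend only on $\theta'$.

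*Contribution of one cube.* For such an $E$, the cube $HlE$ has side at most $H/(4d)$. The transform $\hat G'$ is a sum of $2L$ translates of $\hat1$, with coefficients of modulus $1/(2\sqrt L)$. The first coordinates of their centers $\pm Hl'\theta'$ are at least $H/d$ apart. So all centers but at most one are at distance at least $H/(4d)$ from $HlE$ in the first coordinate. Since $\int_{|\zeta_1|\ge t}|\hat1|^2\le1/t$,
$$\Big(\int_{HlE}|\hat G'|^2\Big)^{1/2}\le\frac1{2\sqrt L}\Big(1+2L\sqrt{4d/H}\Big)\le\frac1{\sqrt L}.$$

By (8), the second expectation in (7) is at most $256\,d^dL^{-4d-1}\log^2L$. For large $L$ this is below $L^{-1/4}/m=e^{-T}/m$. □

*Proof of Theorem 1(b):* We first bound the risk below by each single term of (1). Suppose that $L=L_j\ge L_*$. By Lemma 5 with $\Lambda=\{L\}$ and Lemma 6(b), Lemma 4 applies with $r=1$ and
$$a_1=\beta_L/6\ge c2^{-j},\qquad m_1\ge cN_j^d,\qquad T_1\ge c\log N_j.$$
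Hence $R_n^0(K_\Phi)\ge c\tau_j$.

Taking the least $j$ with $4^j\ge L_*^4$ gives, in particular, $R_n^0(K_\Phi)\ge c/n$. Indices with $L_j<L_*$ have $\tau_j\le U_j\le C/n$. Therefore
$$R_n^0(K_\Phi)\ge c\sup_j\tau_j.\tag{10}$$

Next we use several levels together. Let $i_1$ be the least $j\ge j_1$ with $L_j\ge L_*n^2$, and let $i_{s+1}$ be the least $j$ with $L_j\ge L_{i_s}^3$. Apply Lemma 5 with $\theta=(1,0,\dots,0)$ and $\Lambda=\{L_{i_1},\dots,L_{i_r}\}$.

The random functions of Lemma 6(a) at these levels have disjoint integer spectra, so they lie in orthogonal subspaces. Lemma 4 applies with $a_s=\beta_{L_{i_s}}/(3\sqrt2)$ and $m_s\ge n$. Letting $r\to\infty$, we get
$$R_n^0(K_\Phi)\ge c\sum_{s\ge1}\min\{W_{i_s},4^{-i_s}\}=c\sum_{s\ge1}\tau_{i_s}.\tag{11}$$

It remains to compare these bounds with $r_n$. The terms with $j<j_1$ grow geometrically, so their sum is at most $\frac43\sup_j\tau_j$. For $j\ge j_1$ we have $\tau_j=\min\{W_j,4^{-j}\}$. Thus $\tau_j\le C2^{i-j}\tau_i$ whenever $j_1\le i\le j$ and $\log N_j\le C\log N_i$.

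This applies with $i=j_1$ for $j_1\le j<i_1$, by (3) and the bound $N_j<16(L_*n^2)^4$. It applies with $i=i_s$ for $i_s\le j<i_{s+1}$, since then $N_j<16L_{i_s}^{12}\le N_{i_s}^4$. Consequently
$$r_n\le C\Big(\sup_j\tau_j+\sum_s\tau_{i_s}\Big),$$
and (10) and (11) finish the proof. □

### D. Kernels with a Jump

*Proof of Theorem 2:* After scaling we may assume that $K\in\mathcal K_2$. The upper bound then follows from Corollary 1.

For the lower bound, put $\Delta=K(t_0+)-K(t_0-)$ and write $x=(x',x_d)$. For $\kappa\ge0$, $v\in R^{d-1}$ and $b\in R$, let
$$\lambda(x)=x_d+v\cdot x'-b,\qquad P(x)=\lambda(x)+\kappa x_1^2.$$
For $\eta>0$ consider
$$q_\eta=(\sqrt{t_0}+\eta\lambda)^2+2\sqrt{t_0}\,\eta\kappa x_1^2=t_0+2\sqrt{t_0}\,\eta P+\eta^2\lambda^2.$$
Since $d\ge2$, this is a sum of squares of affine functions with a common zero. So $K\circ q_\eta$ is a unit. As $\eta\downarrow0$, it converges boundedly and almost everywhere to $K(t_0-)+\Delta1_{\{P>0\}}$. Averaging with the constant $-K(t_0-)$ shows that
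$$(\Delta/2)\,1_{\{P>0\}}\in\bar{\mathcal F}(K).$$

Define
$$\psi=\sum_{i=0}^{d+1}(-1)^i\binom{d+1}i1_{(i,\infty)}.$$
This function is supported in $[0,d+1]$. Its Fourier transform on $R$ satisfies
$$|\hat\psi(u)|^2=\frac{|1-e^{2\pi iu}|^{2d+2}}{(2\pi u)^2}\le C|u|^{d-1}.$$
For every $M>0$, the functions $\pm2^{-d-3}\Delta\,\psi(MP)$ belong to $\bar{\mathcal F}(K)$ and are bounded by $1/2$.

Choose $\kappa,v,b$ independently and uniformly from $[0,1/8]$, $[0,1/(8d)]^{d-1}$ and $[1/4,1/2]$. Let $M\ge2(d+1)$. For each $x'\in[0,1]^{d-1}$, the support of $\psi(MP)$ in $x_d$ lies in $[0,1]$. Thus, with an independent random sign,
$$\xi=\pm\sqrt M\,\psi(MP)/\|\psi\|_{L^2(R)}$$
is symmetric and has norm one. We verify (7).

Fix $\kappa$ and a real $y$ with $\|y\|=1$. Apply Plancherel's theorem first in $b$ and then in $v$. The term $\kappa x_1^2$ contributes only a factor of modulus one, and we obtain
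$$\begin{aligned}&\int_{R^{d-1}}\int_R\langle y,\psi(MP)\rangle^2\,db\,dv\\&\quad=\int_R\frac{|\hat\psi(\omega/M)|^2}{M^2|\omega|^{d-1}}\int_{[0,1]^{d-1}}\left|\int_0^1y(x',x_d)e^{2\pi i\omega x_d}dx_d\right|^2dx'\,d\omega\le CM^{-d-1}.\end{aligned}$$
Hence, with $m=cM^d$,
$$\mathbf E[\langle y,\xi\rangle^2\mid\kappa]\le1/m\quad\text{for every }\kappa.\tag{12}$$

Now let $y$ be a value of $\xi$, with polynomial $\tilde P$ and parameter $\tilde\kappa$. The supports of $y$ and $\xi$ meet only above those $x'$ for which $|P-\tilde P|\le(d+1)/M$. The difference $P-\tilde P$ depends only on $x'$, and it is quadratic in $x_1$ with leading coefficient $\kappa-\tilde\kappa$. These $x'$ therefore have measure at most $C(M|\kappa-\tilde\kappa|)^{-1/2}$. Since $\int_0^1|y\xi|\,dx_d\le1$ for each $x'$,
$$|\langle y,\xi\rangle|\le C(M|\kappa-\tilde\kappa|)^{-1/2}.$$

Take $T=(\log M)/2$. The event $|\langle y,\xi\rangle|>1/T$ requires $|\kappa-\tilde\kappa|\le CT^2/M$. For large $M$ this has probability at most $e^{-T}$. Together with (12), this shows that $\xi$ is $(m,T)$-spread.

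Lemma 4, with $a_1=c|\Delta|M^{-1/2}$, gives
$$R_n^0(K)\ge c\,\Delta^2\min\left\{\frac{M^d}n,\ \sqrt{\frac{\log M}{Mn}},\ \frac1M\right\}.$$
For $M=(n\log n)^{1/(2d+1)}$ and large $n$, the first two terms have the required order and the third is larger. □

## V. Complexity Regularized Networks

The estimate in Theorem 1 has no penalty on the number of nodes. The complexity regularized estimate of [1] has the additional property of adapting to that number. By [1, Th. 4], for kernels of bounded variation it satisfies
$$\mathbf EJ(f_n)-\inf_{\mathcal F}J\le2\min_{k\ge1}\left(\inf_{\mathcal F_k}J-\inf_{\mathcal F}J+O\Big(\frac{k\log n}n\Big)\right)+O\Big(\frac1n\Big),\tag{13}$$
uniformly over laws with $|Y|\le1$. For Lipschitz losses, [1, Th. 3] gives a corresponding bound with $\sqrt{k\log n/n}$. The next result, proved in Appendix B, identifies the classes $\mathcal K_\Phi$ on which (13) survives.

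*Theorem 3:* Let $d\ge1$ and let $\Phi$ be admissible.

(a) Suppose that $\Phi(u)\ge c_0u^p$ on $[0,1]$ for some $c_0>0$ and $p<\infty$. Then Theorems 3 and 4 of [1] hold with bounded variation replaced by $K\in\mathcal K_\Phi$, with constants and penalties depending also on $c_0$ and $p$.

(b) Otherwise there is a continuous $K\in\mathcal K_\Phi$ for which the minimax risk over $f^*\in\mathcal F_1(K)$, with $X$ uniform on $Q$ and $Y\in\{-1,1\}$, is not $O(\log n/n)$. For this kernel no estimate satisfies (13) uniformly.

The classes in the second and third rows of Corollary 1 fall under (b). The rate $(\log n/n)^{1/2}$ is achievable for all their kernels, although the bound from which it was derived in [1] fails for some of them.

## VI. Conclusion

For bounded responses and regression functions in the closure of the network class, we found the worst-case minimax risk of RBF networks under every admissible variation constraint, up to a factor depending on the dimension. For $d\ge2$ we also found its exact order for each kernel of bounded variation with a jump away from the origin. This answers the question on lower bounds in [1], for squared loss, for those kernels.

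Theorem 1(b) concerns one extremal kernel in each class, and other kernels may allow faster rates. It would be interesting to determine the exact order for an arbitrary continuous kernel of bounded variation, and the dependence of the constants on $d$.

## Appendix A

*Lemma 7 ([14]; see also [19, Sec. 5.4]):* Any $N$ points of $R^d$, not necessarily distinct, contain $\lfloor N/2\rfloor$ disjoint pairs such that every set $\{q>0\}$, with $q$ a polynomial of degree at most two, separates at most $CN^{1-1/d}$ of the pairs.

For $d\ge2$ this is the matching theorem for set systems with dual shatter function $O(k^d)$. It applies because $k$ quadratic polynomials have $O(k^d)$ sign patterns on $R^d$. For $d=1$ it suffices to pair consecutive points.

*Lemma 8 ([20]):* Let $S$ be an interval, let $\mathcal H\subset S^n$ be bounded, and let $B$ be a bounded real function on $\mathcal H$. If $\phi$ is $\lambda$-Lipschitz on $S$ and the $\varepsilon_i$ are independent uniform signs, then
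$$\mathbf E\sup_{h\in\mathcal H}\Big(B(h)+\sum_i\varepsilon_i\phi(h_i)\Big)\le\mathbf E\sup_{h\in\mathcal H}\Big(B(h)+\lambda\sum_i\varepsilon_ih_i\Big).$$

*Lemma 9 (Fano's inequality; see [21, Ch. 2]):* Let $D$ be a finite set of at least four functions on $Q$, bounded by $1/2$, whose pairwise squared distances are at most $3\log|D|/(16n)$. Draw $f^*$ uniformly from $D$. Let $X$ be uniform on $Q$, and let $Y\in\{-1,1\}$ have conditional mean $f^*(X)$. Then any rule for identifying $f^*$ from $n$ observations errs with probability at least $1/4$.

To obtain this form, note that the divergence between sign variables with means $u,v\in[-1/2,1/2]$ is at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. The mutual information is therefore at most $\frac14\log|D|$, and the error probability is at least $\frac34-\log2/\log|D|\ge\frac14$.

## Appendix B

*Proof of Theorem 3(a):* We may assume $p\ge1$. Bounded variation enters Theorems 3 and 4 of [1] only through a uniform bound $(A_1/\epsilon)^{A_2k}$ on the empirical $l_1$ covering numbers of $\mathcal F_k(K)$, for $0<\epsilon\le1$. It suffices to prove such a bound.

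The function $\varphi$ in (4) has total variation at most one. By [1, Lemma 4], the class of units $\varphi\circ q$ has, on any sample, an $l_1$ cover of radius $\delta\le1$ and size at most $(C/\delta)^C$. After doubling the radius, we may take the centers in the class. By (4) and Jensen's inequality,
$$\frac1n\sum_i|K(q(x_i))-K(\tilde q(x_i))|\le\Big(\frac1{c_0n}\sum_i|\varphi(q(x_i))-\varphi(\tilde q(x_i))|\Big)^{1/p}.$$
The same parameters therefore give a cover of the units $K\circ q$ with radius $(2\delta/c_0)^{1/p}$. Their covering numbers are thus polynomial in $1/\epsilon$. Lemma 5 of [1], on $l_1$-bounded linear combinations, gives the required bound for $\mathcal F_k(K)$. □

*Proof of Theorem 3(b):* By monotonicity of $\Phi$, the assumption means that $(\log N_j)/j$ is unbounded. Put $M_j=\lfloor\sqrt{N_j}\rfloor$. Let $h=0$ on $[0,1]$ and
$$h(t)=\frac{2^{-j}}{16}\sin(2\pi M_jt)\qquad\text{for }t\in[j,j+1],\ j\ge1.$$
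The kernel $K(t)=h(\sqrt t)$ is continuous and bounded by one.

For $s,t\in[j,j+1]$, the number $u=2|h(s)-h(t)|$ satisfies $2^ju\le\min\{1,M_j|s-t|\}$. Admissibility gives
$$\Phi(u)\le(2^ju)^2/N_j\le2^{-j}|s-t|.$$
If $s<t$ lie in different unit intervals, then, because $h$ vanishes at the integers,
$$|h(s)-h(t)|\le2\max\big\{|h(s)-h(\lceil s\rceil)|,\ |h(t)-h(\lfloor t\rfloor)|\big\}.$$
In either case $\Phi(|h(s)-h(t)|)$ is at most the integral over $[s,t]$ of $\sum_{j\ge1}2^{-j}1_{[j,j+1]}$. This function has total integral one, so $K\in\mathcal K_\Phi$.

On $Q$, the class $\mathcal F_1(K)$ contains the functions
$$h(j+ix_1/M_j)=\frac{2^{-j}}{16}\sin(2\pi ix_1),\qquad i=1,\dots,M_j.$$
Their pairwise squared distances equal $4^{-j}/256$. For large $j$, Lemma 9 applies with $n=\lfloor4^j\log N_j\rfloor$. The minimax risk at this sample size is therefore at least
$$\frac{4^{-j}}{4096}\ge\frac{\log N_j}{8192\,n}.$$
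Along a subsequence on which $(\log N_j)/j\to\infty$, we have $\log n\le j\log4+\log\log N_j=o(\log N_j)$. So the risk is not $O(\log n/n)$, whereas (13) with $k=1$ would imply that it is. □
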